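# Online Resource Scheduling under Drifting Quality-of-Experience: Exactly Which Concave Utilities Make Drift Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta computing system serves $M$ users with $N$ meta computers and earns a concave utility $g$ of their average Quality-of-Experience (QoE). If the QoE distributions never change, the optimal regret over a long horizon $T$ is of order $\sqrt{NT/M}$. We determine when this rate survives arbitrary changes of the distributions. We assume that the machines are equally priced, that QoE values are bounded, individually observed and independent within a round, and that $g$ is known, nonconstant, nondecreasing and Lipschitz. The scheduler may split the users among machines, and it competes with the best single machine. We prove that the stationary rate remains attainable if and only if $-g''$ is the two-sided Laplace transform of a nonzero positive measure. Shifted logarithms and powers, and exponential utilities, have this property. For every other nonlinear concave utility, the long-run regret is of order $\sqrt{NT}$, however many users there are. For $T\ge\max\{N,M\}$, we also find the minimax regret up to logarithmic factors for the worst concave utility and for smooth utilities satisfying a nondegeneracy condition. For the latter, a Hankel matrix of derivatives determines how long the stationary rate lasts.

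## I. Introduction

Meta computing pools cloud, edge and terminal resources into machines that serve many users at once [1]. Li, Guo, Li, Wang and Jia [2] proposed a meta computing system (MCS) made of $N$ such meta computers (MCs). In each round, their scheduler sends all $M$ users to one MC, collects their QoE reports, and earns a concave utility of the total. Each round supplies $M$ samples of a fixed distribution, and their analysis gains a factor of $M$ in learning speed.

This gain is fragile. Load and network conditions affect all users of an MC together, so the $M$ reports describe only its current state. If the state changes in every round, a scheduler that uses one MC at a time has worst-case regret of order $\sqrt{NT}$, as if it had a single user.

In this paper, we let the QoE distributions drift arbitrarily and allow the scheduler to split its users. Splitting compares several MCs under the same conditions. It also changes the distribution of the total QoE, which matters to a nonlinear utility. We ask which utilities let the scheduler recover the stationary rate $\sqrt{NT/M}$.

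Three difficulties arise. First, a few users on an MC do not give an unbiased estimate of the utility of sending everyone there. Second, concavity does not make splitting harmless, and any fixed loss per round eventually exceeds $\sqrt T$. Third, drift forces regret of order $\sqrt T$ for a linear utility even under full information, so the curvature of $g$ must be used.

Our contributions concern the model of Section III, in which costs are equal, $N,M\ge2$, $T\ge\max\{N,M\}$, and the benchmark is the best single MC.

- We give a scheduler with regret $O_g(\sqrt{NT/M})$ under arbitrary drift whenever $-g''$ is the Laplace transform of a nonzero positive measure. This rate is optimal even without drift. The logarithmic utility of [2] is covered.
- We prove the converse. A linear utility has regret $\tilde\Theta_g(\sqrt{NT/K})$, where $K=\min\{N,M\}$. Every remaining utility has regret $\Theta_g(\sqrt{NT})$ for large $T$, with implied constants independent of $M$.
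- We show that the regret for the worst utility is
$$\tilde\Theta\Big(\min\Big\{\sqrt{NT},\ \sqrt{NT/K}+\big(NT^2/(M\sqrt K)\big)^{1/3}\Big\}\Big).$$
- We find the corresponding rate for smooth utilities of each finite order $r$, as defined in Section III. They keep the stationary rate until $T\approx NM^{4r-5}$ and lose the whole benefit of many users at $T\approx NM^{4r-2}$.

**Organization.** Section II discusses earlier work, and Section III defines the problem. Section IV presents two schedulers, and Section V proves the upper and lower bounds. Section VI works out examples, and Section VII concludes.

## II. Related Work

Three lines of research are relevant.

**Budgets and Nonlinear Utilities.** Stationary budgeted bandits are studied in [2], [3], and concave functions of time-averaged outcomes in [4]. Adversarial problems with unequal costs generally admit only competitive-ratio guarantees [5], which is why we use equal costs. Nonlinear rewards in stochastic combinatorial bandits appear in [6], [7]. Chen, Han and Wang [8] classify adversarial combinatorial bandits by their link function, with one scalar observation per round and the best subset as benchmark.

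**Several Observations per Round.** With one observation, the adversarial minimax regret is $\Theta(\sqrt{NT})$ [9], [10]. Seldin *et al.* [11] obtain $\tilde\Theta(\sqrt{NT/K})$ from $K$ observed losses, and a $T^{2/3}$ rate when observations have a price. Curvature gives fast rates under full information, as in portfolio selection [12]. Saad and Blanchard [13] show that it gives constant regret when only a few experts are observed and averaged. In [11], [13], one observation reveals an expert's loss exactly. Here an MC's value is a nonlinear functional of a distribution that can only be sampled.

**Inequalities for Convolutions.** Bickel and van Zwet [14] connected Hoeffding's comparison between identically and non-identically distributed sums with conditional definiteness; see also [15, Ch. 7]. Our Lemma 2 is a local form of that connection and rests on the Bernstein–Widder theorem [16]. Utilities with completely monotone derivative are known in economics as mixed risk averse [17].

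**Discussion.** The closest regret results are [11] and [13]. To our knowledge, the classification of utilities and the finite-horizon rates below are new. We borrow the leave-one-out policy gradient [18], second-order corrections [19], [20], multilevel estimation [21], and the use of a common shock in lower bounds [22].

## III. System Model & Problem Formulation

### A. Meta Computing System

The MCS has $N\ge2$ MCs and $M\ge2$ users. Serving one user for one round costs $c$ on every MC, so a budget $B$ pays for $T=\lfloor B/(Mc)\rfloor$ rounds. We assume throughout that $T\ge\max\{N,M\}$.

### B. Resource Scheduling Model

Before play, the environment fixes arbitrary unknown laws $\nu_{t,i}$ on $[0,1]$, one for each round $t$ and MC $i$. In round $t$, the scheduler assigns each user $j$ to an MC $A_j$. The resulting *allocation* $m$ lists the number $m_i$ of users on each MC. It is *pure* if it uses only one MC.

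Given the assignment, the values $u_j\sim\nu_{t,A_j}$ are independent. The scheduler observes all of them and earns $g(\bar u)$, where $\bar u=M^{-1}\sum_ju_j$.

A *utility* is a known, nonconstant, concave, nondecreasing, 1-Lipschitz function $g$ on $[0,1]$ with $g(0)=0$. The objective of [2] is the logarithm of a total of values in $[1,2]$. Up to an additive constant, it is the case $g(x)=\log(1+x)$.

Table I lists our notation. We omit $t$ when discussing one round.

**Table I. Notation**

| Notation | Description |
|---|---|
| $\mu_i$ | Mean of $\nu_i$ |
| $U(m)$ | Expected utility of allocation $m$ |
| $\theta_i=U(Me_i)$ | Expected utility of sending everyone to MC $i$ |
| $\Gamma(m)=\sum_i\frac{m_i}{M}\theta_i-U(m)$ | Loss caused by splitting |
| $k(m)=M-\max_im_i$ | Number of users outside the most used MC |
| $\bar\mu=\sum_ip_i\mu_i,\ \ d_i=\mu_i-\bar\mu$ | Mean and deviations under the scheduler's weights $p$ |
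| $K$ | $\min\{N,M\}$ |

### C. Problem Formulation

The regret is
$$Reg=\max_i\sum_{t=1}^T\theta_{t,i}-\mathbb E\sum_{t=1}^TU_t(m_t).$$
Let $R_g=R_g(N,M,T)$ be the infimum over schedulers of the supremum of $Reg$ over environments. Subscripts on constants and on $O,\Theta$ show what they may depend on. A tilde hides powers of $\log(NMT)$.

Two known bounds serve as references. Pure allocations give $R_g\le C\sqrt{NT}$ [10]. If the laws do not depend on $t$, pure allocations achieve $O(\sqrt{NT/M}+N)$ [23, Ch. 9], since $g(\bar u)$ is sub-Gaussian with variance proxy $1/(4M)$.

Write $f=-g''$ when this derivative exists.

**Definition 1.** A utility is of *Laplace type* if
$$f(x)=\int_{\mathbb R}e^{sx}\rho(ds),\qquad 0<x<1,$$
for some nonzero positive measure $\rho$.

**Definition 2.** Let $H_r(x)=\big(f^{(a+b)}(x)\big)_{0\le a,b<r}$. A utility has *order* $r\ge2$ if $g\in C^{2r}[0,1]$, the matrix $H_{r-1}(x)$ is positive definite for every $x\in[0,1]$, and $H_r(x)$ has a negative eigenvalue for some $x$.

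For a utility of Laplace type, $\xi^\top H_r(x)\xi=\int(\sum_a\xi_as^a)^2e^{sx}\rho(ds)\ge0$ for every $r$. Thus a utility of order $r$ is neither linear nor of Laplace type.

## IV. Algorithm Design

The first scheduler is for utilities of Laplace type. It routes users independently and estimates the gradient of the expected utility from their individual contributions. A correction in Step 4 lets curvature pay for differences between the MCs, so that only sampling noise contributes to regret.

**Algorithm 1: Independent Routing.** The input is $\eta>0$. Start with uniform $p$, and repeat in each round:

1. Draw $A_1,\dots,A_M$ independently from $p$, and observe $u_1,\dots,u_M$.
2. Set $y_j=M\big[g\big(\bar u+(1-u_j)/M\big)-g(\bar u)\big]\in[0,1]$.
3. Set $z_i=\frac1M\sum_j\big(\mathbb I\{A_j=i\}/p_i-1\big)y_j$.
4. With $q_i=\min\{z_i^2,4\}$ and $b_i=\min\{1,1/(Mp_i)\}$, set $w_i=z_i+8\eta\sqrt{p_i}\,(q_i-72b_i)$.
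5. Replace $p$ by the minimizer of $\eta\langle x,w\rangle+\mathcal D(x,p)$ over probability vectors $x$, where $\mathcal D(x,p)=\sum_i(\sqrt{x_i}-\sqrt{p_i})^2/\sqrt{p_i}$.

Here $\mathcal D$ is the Bregman divergence of $-2\sum_i\sqrt{x_i}$, and all weights stay positive.

For other utilities, splitting can be costly. The second scheduler therefore splits only in occasional *probes*. Its inputs are a probe size $J\in\{1,\dots,M\}$, a rate $\gamma\in(0,1]$, and $\eta>0$. Put
$$L=\lceil\log_2M\rceil,\qquad \Lambda=\log(2MT),\qquad C_*=70(L+1)^2\Lambda.$$
For $\ell=0,\dots,L$, put
$$n_\ell=\min\{2^\ell,M\},\quad \tau_\ell=\sqrt{\Lambda/n_\ell},\quad G_\ell=\max\{1,\lfloor J/n_\ell\rfloor\},\quad P_\ell=\frac{\gamma\min\{1,J/n_\ell\}}{2(L+1)}.$$
Let $\ell(i)$ be the largest $\ell$ with $n_\ell\le Jp_i$, or $-1$ if there is none.

A *base probe* uses $J$ users. It places $\lfloor Jp_i\rfloor$ of them on MC $i$ and routes the rest independently, in proportion to the fractional parts of the $Jp_i$. It records $Y_i$, the value of $g$ at the mean of the first $n_{\ell(i)}$ reports from MC $i$. If $\ell(i)=-1$, then $Y_i=0$.

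A *level-$\ell$ probe* forms $G_\ell$ groups of $n_\ell$ users and sends each group to an independent draw from $p$. Each group reports
$$\Delta=g(\text{mean of its }n_\ell\text{ values})-g(\text{mean of its first }n_{\ell-1}\text{ values}),$$
clipped to $[-\tau_\ell,\tau_\ell]$. The second term is omitted for $\ell=0$.

**Algorithm 2: Multilevel Probing.** Start with uniform $p$, and repeat in each round:

1. Choose a base probe with probability $\gamma/2$, a level-$\ell$ probe with probability $P_\ell$, and no probe otherwise.
2. Send all users outside the probe to a single MC drawn from $p$.
3. Compute
$$W_{i\ell}=\frac{\mathbb I\{\text{level }\ell\}}{P_\ell G_\ell p_i}\sum_{\text{groups on }i}(\tau_\ell-\Delta),\qquad
\hat\theta_i=\frac2\gamma\mathbb I\{\text{base}\}Y_i+\sum_{\ell>\ell(i)}(\tau_\ell-W_{i\ell}).$$
4. Multiply each $p_i$ by $e^{\eta\hat\theta_i}$ and normalize.

## V. Theoretical Analysis

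We first study the effect of splitting. We then prove the upper and lower bounds and combine them in Theorem 4.

### A. Regret Analysis

For a signed measure $\sigma$ on $[0,1]$ of total mass zero and for $z\in[0,M-2]$, define
$$Q_z(\sigma)=\iint g\Big(\frac{z+x+y}M\Big)\sigma(dx)\sigma(dy).$$
Suppose that $i\neq j$ and $m_i,m_j\ge1$. Set aside one user on each of these two MCs, and let $Z$ be the total QoE of the others. Then
$$U(m+e_i-e_j)-2U(m)+U(m-e_i+e_j)=\mathbb E\,Q_Z(\nu_i-\nu_j).\tag{1}$$
If $g'$ is absolutely continuous and $h(x)=\sigma((x,1])$, two integrations by parts give
$$-M^2Q_z(\sigma)=\int_0^1\!\!\int_0^1f\Big(\frac{z+x+y}M\Big)h(x)h(y)\,dx\,dy.\tag{2}$$

For two laws $\nu_\pm$, let $F(n)$ be the expected utility when $n$ users draw from $\nu_+$ and $M-n$ draw from $\nu_-$. Call the pair *$\zeta$-harmful* if
$$F(n+1)-2F(n)+F(n-1)\ge\zeta>0\qquad\text{for }0<n<M.$$

**Lemma 1 (Bernstein–Widder [16]).** *A continuous function $\varphi$ on an open interval has the form $\int e^{sx}\rho(ds)$ with $\rho\ge0$ if and only if*
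$$\sum_{a,b}c_ac_b\,\varphi\big((x_a+x_b)/2\big)\ge0$$
*for all finite families of reals $c_a$ and points $x_a$ in the interval. The values of $\varphi$ on any open subinterval determine $\rho$.*

**Lemma 2.** *If $g$ is neither linear nor of Laplace type, then for every $M\ge2$ there is a $\zeta$-harmful pair for some $\zeta=\zeta(g,M)>0$.*

*Proof.* Suppose that $Q_z(\sigma)\le0$ for all $z$ and all finitely supported $\sigma$ of mass zero. For $0<\lambda<1/M$, put
$$f_\lambda(x)=-\big[g(x+2\lambda)-2g(x+\lambda)+g(x)\big]/\lambda^2.$$
Taking $\sigma=\sum_ac_a(\delta_{x_a+M\lambda}-\delta_{x_a})$ shows that $f_\lambda$ satisfies the condition of Lemma 1 on each interval $(z/M,(z+2)/M-2\lambda)$. These intervals overlap and cover $(0,1-2\lambda)$. By uniqueness, a single measure represents $f_\lambda$ on all of them.

In particular, $f_\lambda$ is nonnegative and convex. Its integral is at most 1, because the slopes of $g$ lie in $[0,1]$. These facts bound $f_\lambda$ uniformly on compact subsets of $(0,1)$, so a subsequence converges locally uniformly as $\lambda\to0$. The limit equals $-g''$ as a distribution and satisfies the condition of Lemma 1. Hence $g$ is linear or of Laplace type, a contradiction.

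After scaling, we therefore have $Q_z(\nu'_+-\nu'_-)>0$ for some $z$ and some laws $\nu'_\pm$. For $M=2$, this pair is harmful by (1). For $M>2$, take
$$\nu_\pm=(1-\lambda)\delta_{z/(M-2)}+\lambda\nu'_\pm.$$
Each second difference of $F$ equals $\lambda^2\mathbb EQ_Z(\nu'_+-\nu'_-)$, where $Z=z$ with probability at least $(1-\lambda)^{M-2}$. Since $Q_Z$ is bounded, all these differences are positive for small $\lambda$. ∎

**Lemma 3.** *For every utility, all laws and every allocation, $\Gamma(m)\le\sqrt{k(m)}/M$.*

*Proof.* We may assume $k=k(m)>0$. Let $X$ be the mean QoE on the most used MC $I$, and let $X'$ be the mean QoE of the other $k$ users. By concavity,
$$U(m)\ge\tfrac{M-k}M\,\mathbb Eg(X)+\tfrac kM\,\mathbb Eg(X').$$
Adding $k$ further samples of $\nu_I$ changes $X$ by a centered variable of variance at most $k/(4M(M-k))$. Hence
$$\mathbb Eg(X)\ge\theta_I-\tfrac12\sqrt{k/(M(M-k))}.$$
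Since $g(\mu_i)\ge\theta_i$, we also have
$$\mathbb Eg(X')\ge g(\mathbb EX')-\frac1{2\sqrt k}\ge\sum_{i\ne I}\frac{m_i}k\theta_i-\frac1{2\sqrt k}.$$
After weighting, each of the two errors is at most $\sqrt k/(2M)$. ∎

**Lemma 4.** *Let $g$ have order $r$. For every $M\ge2$, all laws and allocations satisfy $\Gamma(m)\le C_gM^{2-2r}$, and there is a $c_gM^{-2r}$-harmful pair.*

The proof is in the Appendix.

### B. Regret Upper Bound

Expectations within a round are conditional on the past.

**Lemma 5.** *Let $g$ be of Laplace type, and let $V$ be the expected utility of a round of Algorithm 1. There are numbers $D_i\ge0$ and a constant $A_g$ such that*
$$\theta_i-V=-\mathbb Ez_i-D_i,\qquad d_i^2\le A_g\Big(D_i+\frac1M\Big),\qquad \mathbb Ez_i^2\le8d_i^2+\frac{72}{Mp_i}.$$

*Proof.* Put $\bar\nu=\sum_lp_l\nu_l$, $\sigma=\nu_i-\bar\nu$ and $h(x)=\sigma((x,1])$. Then $|h|\le1$ and $\int h=d_i$. Let $\phi(\lambda)$ be the expected utility when all users draw from $\bar\nu+\lambda\sigma$. Thus $\phi(0)=V$ and $\phi(1)=\theta_i$.

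The first term of $y_j$ does not depend on user $j$. Consequently,
$$\mathbb Ez_i=\mathbb E[y_1\mid A_1=i]-\mathbb Ey_1=-\phi'(0).$$
The first identity therefore holds with $D_i=-\int_0^1(1-\lambda)\phi''(\lambda)\,d\lambda$.

Let $Z$ be a sum of $M-2$ independent draws from $\bar\nu+\lambda\sigma$. Then $\phi''(\lambda)=M(M-1)\mathbb EQ_Z(\sigma)$. Since $\int_0^1 f\le1$, equation (2) and Fubini's theorem apply and give
$$-\phi''(\lambda)=\frac{M-1}M\int\mathbb Ee^{sZ/M}\Big(\int_0^1e^{sx/M}h(x)\,dx\Big)^2\rho(ds)\ge0.$$
Hence $D_i\ge0$. Fix $s_0$ with $\rho([-s_0,s_0])>0$. For $|s|\le s_0$, the inner integral is within $s_0e^{s_0}/M$ of $d_i$. Therefore
$$D_i\ge\tfrac14e^{-s_0}\rho([-s_0,s_0])\big(d_i^2/2-s_0^2e^{2s_0}/M^2\big),$$
which proves the second claim.

For the third claim, define
$$a(v)=g'\big(\min\{1,\bar u+(1-v)/M\}\big),\qquad \hat h(v)=\frac1M\sum_j\Big(\frac{\mathbb I\{A_j=i\}}{p_i}-1\Big)\mathbb I\{u_j\le v\}.$$
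Then $y_j=\int_{u_j}^1a$ and $z_i=\int_0^1a\hat h$. The variable $\hat h(v)$ has mean $-h(v)$ and variance at most $1/(Mp_i)$. Since $0\le a\le1$,
$$\Big\|z_i+\int ah\Big\|_{L^2}\le(Mp_i)^{-1/2}.$$

Let $\omega\le1$ be the oscillation of $a$, and let $\varrho=\min\{\bar u,1-\bar u\}$. The function $f$ is convex with integral at most 1, so $f(x)\le1/(2\min\{x,1-x\})$. If $\varrho\ge2/M$, this gives $\omega\le1/(M\varrho)$. Thus $\omega\varrho\le2/M$ in all cases. Moreover,
$$\int|h|\le\min\{\mu_i+\bar\mu,\ 2-\mu_i-\bar\mu\}\le|d_i|+2\varrho+2|\bar u-\bar\mu|.$$
It follows that
$$\Big|\int ah\Big|\le|d_i|+\omega\int|h|\le2|d_i|+\frac4M+2|\bar u-\bar\mu|.$$
Since $\operatorname{Var}\bar u\le1/(4M)$, we obtain $\|z_i\|_{L^2}\le2|d_i|+6/\sqrt{Mp_i}$. Squaring finishes the proof. ∎

**Theorem 1.** *If $g$ is of Laplace type, Algorithm 1 with $\eta=\min\{10^{-3},1/(64A_g)\}\sqrt{M/T}$ has $Reg\le C_g\sqrt{NT/M}$.*

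*Proof.* Let $i^*$ be the best MC. Lemma 5 gives $\mathbb Eq_i\le8d_i^2+72b_i$. Hence
$$\mathbb Ew_i\le\mathbb Ez_i+64\eta d_i^2\le\mathbb Ez_i+D_i+64\eta A_g/M,$$
and therefore
$$\theta_{i^*}-V\le-\mathbb Ew_{i^*}+64\eta A_g/M.\tag{3}$$

Let $p'$ denote the updated weights. The optimality condition in Step 5 gives
$$\eta\langle p-e_{i^*},w\rangle\le\mathcal D(e_{i^*},p)-\mathcal D(e_{i^*},p')+\big[\eta\langle p-p',w\rangle-\mathcal D(p',p)\big].$$
We have $z_i\ge-1$, so $w_i\ge-2$. Maximizing the bracket over each $p'_i\ge0$ bounds it by
$$\sum_i\frac{\eta^2p_i^{3/2}w_i^2}{1+\eta\sqrt{p_i}\,w_i}\le2\eta^2\sum_ip_i^{3/2}w_i^2.$$
The initial divergence is at most $2\sqrt N$. Summing over rounds yields
$$-\sum_tw_{t,i^*}\le\frac{2\sqrt N}\eta+\sum_t\sum_i\big(2\eta p_{t,i}^{3/2}w_{t,i}^2-p_{t,i}w_{t,i}\big).\tag{4}$$

Since $\eta\le10^{-3}$, we have $w_i^2\le3z_i^2+q_i+b_i$. Also $\sum_ip_iz_i=0$. The inner sum in (4) is thus at most
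$$\eta\sum_ip_i^{3/2}\big[6(z_i^2-q_i)+578b_i\big].$$
Put $X_i=m_i/(Mp_i)$. Because $-1\le z_i\le X_i$,
$$z_i^2-q_i\le(X_i^2-4)_+\le\tfrac43(X_i-1)^2.$$
We have $\mathbb E(X_i-1)^2\le1/(Mp_i)$, so the inner sum has expectation at most $586\eta\sqrt N/M$. Together with (3), this gives
$$Reg\le\frac{2\sqrt N}\eta+(586\sqrt N+64A_g)\frac{\eta T}M.$$
The choice of $\eta$ proves the claim. ∎

**Lemma 6.** *Let $v_t=\sum_ip_{t,i}d_{t,i}^2$. For every utility and every $\eta\le\gamma/\sqrt{C_*}$, Algorithm 2 satisfies*
$$Reg\le2+\frac{\log N}\eta+\frac{\eta C_*NT}{\gamma J}+\sum_t\mathbb E\Big[\frac{4\eta}\gamma v_t+\Gamma_t(m_t)\Big].$$

*Proof.* Without clipping, the expectations of the increments telescope to $\mathbb E\hat\theta_i=\theta_i$. There is no clipping at level 0. At a level $\ell\ge1$, Hoeffding's inequality and $n_\ell\le2n_{\ell-1}$ bound the probability of clipping by $2e^{-2\Lambda}$. Hence $|\mathbb E\hat\theta_i-\theta_i|\le1/T$.

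For the analysis only, subtract the common quantity $\chi=\frac2\gamma\mathbb I\{\text{base}\}g(\bar\mu)$ from every $\hat\theta_i$. This does not change the update. The centered base term has second moment at most
$$\frac2\gamma\Big(d_i^2+\frac1{Jp_i}\Big).$$
Indeed, either $n_{\ell(i)}\ge Jp_i/2$, or $\ell(i)=-1$ and $Jp_i<1$.

For $\ell>\ell(i)$, we have $n_\ell>Jp_i$ and $G_\ell p_i\le1$. Also $P_\ell G_\ell\ge\gamma J/(4(L+1)n_\ell)$. The number of groups on MC $i$ is binomial, so
$$\tau_\ell^2\le\frac\Lambda{Jp_i},\qquad \mathbb EW_{i\ell}^2\le\frac{4\tau_\ell^2}{P_\ell}\Big(1+\frac1{G_\ell p_i}\Big)\le\frac{32(L+1)\Lambda}{\gamma Jp_i}.$$
Different probes occur on disjoint events. Separating the deterministic sum of the $\tau_\ell$ from the random terms gives
$$\mathbb E\sum_ip_i(\hat\theta_i-\chi)^2\le\frac{4v}\gamma+\frac{C_*N}{\gamma J}.$$

Since $W_{i\ell}\ge0$, we have $\hat\theta_i-\chi\le2/\gamma+(L+1)\sqrt\Lambda\le1/\eta$. The usual exponential-weights argument, using $e^x\le1+x+x^2$ for $x\le1$, now gives
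$$\sum_t\big(\hat\theta_{t,i^*}-\langle p_t,\hat\theta_t\rangle\big)\le\frac{\log N}\eta+\eta\sum_{t,i}p_{t,i}(\hat\theta_{t,i}-\chi_t)^2.$$
Finally, $\mathbb Em=Mp$, so $\mathbb EU(m)=\langle p,\theta\rangle-\mathbb E\Gamma(m)$. Taking expectations proves the lemma. ∎

**Theorem 2.** *With suitable parameters, the regret of Algorithm 2 is:*

1. *$\tilde O\big(\sqrt{NT/K}+(NT^2/(M\sqrt K))^{1/3}\big)$ for every utility;*
2. *$\tilde O(\sqrt{NT/K})$ for a linear utility;*
3. *$\tilde O_g\big(\sqrt{NT/M}+(NT^2/M^{2r-1})^{1/3}\big)$ for a utility of order $r$.*

*Proof.* For parts 1 and 2, take $J=K$ and $\eta=\sqrt{\gamma K/(C_*NT)}$. Lemma 6 applies whenever $\gamma\ge1/T$. Since $4v_t\le1\le N/K$,
$$Reg\le2+(2+\log N)\sqrt{\frac{C_*NT}{\gamma K}}+\sum_t\mathbb E\Gamma_t(m_t).$$
For a linear utility, $\Gamma=0$ and we take $\gamma=1$. In general, Lemma 3 gives
$$M\,\mathbb E\Gamma(m)\le\frac\gamma2\sqrt K+\sum_\ell P_\ell\sqrt{\max\{K,n_\ell\}}\le\gamma\sqrt K.$$
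The choice $\gamma=\min\{1,(NM^2/(K^2T))^{1/3}\}$ proves part 1.

For part 3, let $0<\alpha\le f\le\beta$ on $[0,1]$. Take
$$J=M,\qquad\gamma=\min\Big\{1,\Big(\frac{NM^{4r-5}}T\Big)^{1/3}\Big\},\qquad\eta=\min\Big\{1,\frac\alpha{16}\Big\}\sqrt{\frac{\gamma M}{C_*NT}}.$$
We have $\gamma^3\ge M/(NT)$. Hence Lemma 6 applies, and $\lambda:=16\eta/(\alpha\gamma^2)\le1$.

Write $\mu_m=\sum_im_i\mu_i/M$. Taylor's theorem and $\theta_i\le g(\mu_i)$ give
$$\Gamma(m)\le\frac\beta{8M}-\frac\alpha2\sum_i\frac{m_i}M(\mu_i-\mu_m)^2.$$
In a base probe, the last sum has expectation $v-\operatorname{Var}\mu_m\ge v-1/(4M)$. Combine this bound, with weight $\lambda$, and Lemma 4, with weight $1-\lambda$:
$$\mathbb E[\Gamma(m)\mid\text{base}]\le C_gM^{2-2r}+\lambda\Big(\frac{\alpha+\beta}{8M}-\frac{\alpha v}2\Big).$$
Lemma 4 also covers the other probes, and $\Gamma=0$ in a round without a probe. The terms in $v$ cancel, leaving
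$$\frac{4\eta}\gamma v+\mathbb E\Gamma(m)\le C_g\gamma M^{2-2r}+\frac{\alpha+\beta}\alpha\cdot\frac\eta{\gamma M}.$$
Lemma 6 then gives $Reg=\tilde O_g\big(\sqrt{NT/(\gamma M)}+\gamma TM^{2-2r}\big)$, which is the stated bound. ∎

### C. Regret Lower Bound

The lower bounds use only mild drift. In a *random environment*, the vector of laws $(\nu_{t,1},\dots,\nu_{t,N})$ is drawn independently in each round from one fixed distribution.

**Lemma 7.** *Let $a>0$, $A\ge1$, $\kappa\in(0,\infty]$ and $\pi(m)\ge0$. Suppose there is a random environment $0$ and, for each $\varepsilon\in(0,1/4]$, random environments $1,\dots,N$, such that for every allocation $m$:*

- *in environment $0$, its expected one-round regret against MC 1 is at least $\pi(m)$;*
- *in environment $i\ge1$, its expected one-round regret against MC $i$ is at least $a\varepsilon(1-m_i/M)$;*
- *the one-round feedback laws satisfy $\sum_{i=1}^N\mathrm{KL}(\mathbb P_0^m\|\mathbb P_i^m)\le\varepsilon^2(A+\pi(m)/\kappa)$.*

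*Then*
$$R_g\ge\tfrac1{23}\min\big\{a\sqrt{NT/A},\ (a^2\kappa NT^2)^{1/3}\big\}.$$

*Proof.* Let a scheduler have worst-case regret $R$. Then $\mathbb E_0\sum_t\pi(m_t)\le R$. Choose
$$\varepsilon=\tfrac14\sqrt{N/(AT+R/\kappa)}.$$
By the chain rule, the divergence between the complete histories in environments $0$ and $i$ is at most $1/16$ on average over $i$. By Pinsker's inequality, the average total variation distance is at most $1/4$. Therefore
$$\frac1N\sum_i\mathbb E_i\sum_t\frac{m_{t,i}}{MT}\le\frac1N+\frac14\le\frac34,$$
and $R\ge a\varepsilon T/4$. The cases $R/\kappa\le AT$ and $R/\kappa>AT$ give the two terms. ∎

**Theorem 3.** *The following bounds hold with an absolute constant $c_0>0$.*

1. *Every utility has $R_g\ge c_0\,g(1)^2\sqrt{NT/M}$, even without drift.*
2. *If there is a $\zeta$-harmful pair, then with $a=g(1)^2/16$,*
$$R_g\ge\tfrac1{23}\min\big\{a\sqrt{NT},\ (a^2\zeta MNT^2/16)^{1/3}\big\}.$$
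3. *A linear utility has $R_g\ge c_0\,g(1)\sqrt{NT/K}$. The utility $g(x)=\min\{x,1/2\}$ has*
$$R_g\ge c_0\min\big\{\sqrt{NT},\ \sqrt{NT/K}+(NT^2/(M\sqrt K))^{1/3}\big\}.$$

*Proof.* **Part 1.** Fix $x\in(0,1)$. In environment $0$, every MC has law $\mathrm{Ber}(x)$. In environment $i$, MC $i$ instead has law $\mathrm{Ber}(x')$, where $x'=x+\varepsilon x(1-x)$. Bounding KL by $\chi^2$ shows that both divergences between these laws are at most $\varepsilon^2/2$.

Let $\psi(y)=\mathbb Eg(\mathrm{Bin}(M,y)/M)$. Then $0\le\psi'\le1$ and $\int_0^1\psi'=g(1)$. The increments of $g$ are nonincreasing, and $x'\le2x-x^2$. Moving any one user to MC $i$ therefore gains at least $\varepsilon\,\omega(x)/M$, where
$$\omega(x)=x(1-x)\psi'(2x-x^2).$$
The substitution $y=2x-x^2$ gives
$$\int_0^1\omega(x)\,dx\ge\frac14\int_0^1y\psi'(y)\,dy\ge\frac{g(1)^2}8.\tag{5}$$
Choose $x$ with $\omega(x)\ge g(1)^2/8$. Apply Lemma 7 with $A=M$, $\pi=0$ and $\kappa=\infty$.

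**Part 2.** Each round is a *signal round* or a *penalty round*, with equal probabilities. A signal round uses the laws of part 1 with a fresh uniform $x$. In a penalty round, each MC independently receives $\nu_+$ or $\nu_-$, with equal probabilities.

Let $n$ be the number of users who receive $\nu_+$ in a penalty round, and let $k=k(m)$. Then $\mathbb En=M/2$ and
$$\mathbb E\,n(M-n)=\frac14\Big(M^2-\sum_im_i^2\Big)\ge\frac{Mk}4.\tag{6}$$
The function $F$ lies at least $\zeta n(M-n)/2$ below its chord. A penalty round therefore has expected regret at least $\zeta Mk/8$ against any MC. Together with (5), this verifies the first two conditions of Lemma 7 with $\pi(m)=\zeta Mk/16$ and $a=g(1)^2/16$.

For the third condition, reveal the type of the round, which can only increase divergence. Only signal rounds contribute. If $i$ is not the most used MC, also reveal $x$. The divergence is then at most $m_i\varepsilon^2/2$, and these terms sum to at most $k\varepsilon^2/2$.

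If $i$ is the most used MC, reveal its own Bernoulli parameter instead. With $\varphi(x)=x+\varepsilon x(1-x)$, the divergence between the two laws of this parameter is
$$\int_0^1\varphi'\log\varphi'\le\int_0^1(\varphi'-1)^2=\varepsilon^2/3.$$
Given the parameter, only the other $k$ users contribute, each by at most $\varepsilon^2/2$. The sum over all $i$ is thus at most $\varepsilon^2(1+k)$. Apply Lemma 7 with $A=1$ and $\kappa=\zeta M/16$.

**Part 3.** Again use the two types of round. In a signal round, each MC independently has law $\delta_{1/2}$ or $\delta_0$. The first has probability $1/2$, raised to $1/2+\varepsilon$ for MC $i$ in environment $i$. Both utilities are linear on $[0,1/2]$, so we may take $a=g(1/2)/2$. If $m$ uses $s$ MCs, the sum of the divergences is at most $3s\varepsilon^2$.

In a penalty round, use $\nu_+=\mathrm{Ber}(1/2)$ and $\nu_-=\delta_{1/2}$. For a linear utility, this round has zero regret. For the capped utility,
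$$F(n)=\frac12-\frac{\mathbb E|S_n|}{4M},$$
where $S$ is a simple random walk. Let $S'$ be an independent copy. Since $n$ and $M-n$ have the same law, the expected regret of the round is
$$\frac1{8M}\mathbb E\big(|S_n|+|S'_{M-n}|-|S_n+S'_{M-n}|\big)=\frac1{8M}\mathbb E\min\{|S_n|,|S'_{M-n}|\}.$$

Put $n'=\min\{n,M-n\}$. By the Paley–Zygmund inequality, the last expectation is at least a constant times $\mathbb E\sqrt{n'}$. We have $n'\le k$, and (6) gives $\mathbb En'\ge k/4$. Hence $\mathbb E\sqrt{n'}\ge\sqrt k/4$, and we may take $\pi(m)=c_1\sqrt k/M$ with an absolute $c_1>0$.

For either utility, $s\le K$, so Lemma 7 applies with $A=3K$ and $\kappa=\infty$. For the capped utility, we also use $s-1\le\sqrt{kK}$ and apply it with $A=3$ and $\kappa=c_1/(3M\sqrt K)$. The larger of the two bounds proves the claim. ∎

The signal rounds of part 2 also show that splitting is necessary. For any utility, a scheduler restricted to pure allocations has $k=0$, and the same proof gives regret $\Omega_g(\sqrt{NT})$.

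We can now state the main theorem.

**Theorem 4.** *Let $g$ be a utility, $N,M\ge2$ and $T\ge\max\{N,M\}$. Exactly one of the following cases holds.*

1. *The utility is of Laplace type, and $R_g=\Theta_g(\sqrt{NT/M})$.*
2. *The utility is linear, and $R_g=\tilde\Theta_g(\sqrt{NT/K})$.*
3. *The utility is neither, and there is a constant $C_{g,M}$ such that*
$$\frac{g(1)^2}{400}\sqrt{NT}\le R_g\le C\sqrt{NT}\qquad\text{whenever }T\ge C_{g,M}N.$$

*In particular, $R_g=O_g(\sqrt{NT/M})$ uniformly in $N,M,T$ if and only if $g$ is of Laplace type. If $g$ has order $r$, then*
$$R_g=\tilde\Theta_g\left(\min\left\{\sqrt{NT},\ \sqrt{\frac{NT}M}+\Big(\frac{NT^2}{M^{2r-1}}\Big)^{1/3}\right\}\right).\tag{7}$$
*Finally,*
$$\sup_gR_g=\tilde\Theta\left(\min\left\{\sqrt{NT},\ \sqrt{\frac{NT}K}+\Big(\frac{NT^2}{M\sqrt K}\Big)^{1/3}\right\}\right),\tag{8}$$
*and $g(x)=\min\{x,1/2\}$ attains this order. None of the lower bounds loses a logarithmic factor.*

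*Proof.* The upper bounds follow from Theorems 1 and 2 and from $R_g\le C\sqrt{NT}$. Theorem 3(1) gives the lower bound in case 1. Theorem 3(3) gives the lower bounds in case 2 and in (8). Lemma 2 and Theorem 3(2) give case 3. Lemma 4 and Theorem 3(1)–(2) give the lower bound in (7). In cases 2 and 3, taking $N=2$, $M$ large and then $T$ large rules out a uniform bound $O_g(\sqrt{NT/M})$. ∎

## VI. Performance Evaluation

This section evaluates the proved rates for specific utilities. We report no simulations.

**Table II. Minimax regret under drift**

| Utility | Class | Minimax regret |
|---|---|---|
| $\log(1+x)$ | Laplace type | $\Theta(\sqrt{NT/M})$ |
| $\sqrt{1+x}-1$, $\ 1-e^{-x}$, $\ x-x^2/2$ | Laplace type | $\Theta(\sqrt{NT/M})$ |
| $x$ | Linear | $\tilde\Theta(\sqrt{NT/K})$ |
| $\sin(x+\frac12)-\sin\frac12$ | Order 2 | (7) with $r=2$ |
| $\min\{x,\frac12\}$ | Worst case | (8) |

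For the logarithm, $f(x)=\int_0^\infty se^{-s}e^{-sx}\,ds$. For the sine, $f>0$ and $\det H_2=-1$.

Every order $r\ge2$ occurs. Take $f$ proportional to $\sum_{j=1}^{r-1}e^{jx}-\varepsilon$ with small $\varepsilon>0$. Then $H_{r-1}$ is positive definite, while the coefficient vector of $\prod_{j=1}^{r-1}(s-j)$ is a negative direction of $H_r$.

Equation (7) has three regimes, up to logarithms. Drift is free for $T\lesssim NM^{4r-5}$. Regret then grows as $T^{2/3}$, while the scheduler probes less and less often. For $T\gtrsim NM^{4r-2}$, using one MC per round is already optimal in order. The logarithm and the sine above are both smooth, increasing and strongly concave, yet their long-run regrets differ by a factor of order $\sqrt M$.

## VII. Conclusion

We determined which concave utilities allow an MCS with many users to learn as fast under drift as it does without drift. They are exactly the utilities of Laplace type, and independent routing attains the optimal rate for them. For the worst concave utility and for utilities of finite order, multilevel probing or pure allocation is optimal up to logarithmic factors.

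Our results use equal costs and compare with the best single MC. Unequal costs, comparison with the best fixed split, and finite-horizon rates for smooth utilities with degenerate Hankel matrices are not settled here.

## References

[1] X. Cheng *et al.*, "Meta computing," arXiv preprint, 2023.

[2] Y. Li, J. Guo, Y. Li, T. Wang, and W. Jia, "An online resource scheduling for maximizing quality-of-experience in meta computing," arXiv:2304.13463, 2023.

[3] L. Tran-Thanh, A. Chapman, A. Rogers, and N. R. Jennings, "Knapsack based optimal policies for budget-limited multi-armed bandits," *AAAI*, 2012.

[4] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," *EC*, 2014.

[5] N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins, "Adversarial bandits with knapsacks," *FOCS*, 2019.

[6] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," *NeurIPS*, 2016.

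[7] Y. Shibukawa, K. Tanaka, Y. Saito, and S. Ito, "Combinatorial allocation bandits with nonlinear arm utility," arXiv:2603.07005, 2026.

[8] X. Chen, Y. Han, and Y. Wang, "Adversarial combinatorial bandits with general non-linear reward functions," *ICML*, 2021.

[9] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[10] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[11] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," *ICML*, 2014.

[12] T. M. Cover, "Universal portfolios," *Math. Finance*, 1991.

[13] E. M. Saad and G. Blanchard, "Constant regret for sequence prediction with limited advice," *ALT*, 2023.

[14] P. J. Bickel and W. R. van Zwet, "On a theorem of Hoeffding," in *Asymptotic Theory of Statistical Tests and Estimation*, Academic Press, 1980.

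[15] C. Berg, J. P. R. Christensen, and P. Ressel, *Harmonic Analysis on Semigroups*, Springer, 1984.

[16] D. V. Widder, "Necessary and sufficient conditions for the representation of a function by a doubly infinite Laplace integral," *Bull. Amer. Math. Soc.*, 1934.

[17] J. Caballé and A. Pomansky, "Mixed risk aversion," *J. Econ. Theory*, 1996.

[18] A. Mnih and D. J. Rezende, "Variational inference for Monte Carlo objectives," *ICML*, 2016.

[19] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Mach. Learn.*, 2007.

[20] J. Zimmert and T. V. Marinov, "PRODuctive bandits: Importance weighting no more," *NeurIPS*, 2024.

[21] J. H. Blanchet and P. W. Glynn, "Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization," *Winter Simulation Conference*, 2015.

[22] S. Gerchinovitz and T. Lattimore, "Refined lower bounds for adversarial bandits," *NeurIPS*, 2016.

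[23] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

## Appendix: Proof of Lemma 4

Let $\sigma$ be a difference of two laws, and put
$$v_a=\frac1{a!M^a}\int_0^1x^ah(x)\,dx=\frac1{(a+1)!M^a}\int x^{a+1}\sigma(dx).$$
Then $|v_a|\le M^{-a}$. Expanding (2) at $z/M$ gives
$$-M^2Q_z(\sigma)=\sum_{a+b\le2r-2}f^{(a+b)}(z/M)\,v_av_b+o(M^{2-2r}).\tag{9}$$
The remainder is uniform in $z$ and $\sigma$, because $f^{(2r-2)}$ is uniformly continuous. It is $O_g(M^{2-2r})$ for every $M\ge2$.

*The bound on $\Gamma$.* Let $v'=(v_0,\dots,v_{r-2})$. By compactness, $H_{r-1}$ is uniformly positive definite. The right side of (9) is therefore at least
$$c_g|v'|^2-C_g|v'|M^{1-r}-C_gM^{2-2r}\ge-C'_gM^{2-2r}.$$
Thus $Q_z(\sigma)\le\epsilon:=C'_gM^{-2r}$. By (1), the function
$$\Phi(m)=U(m)-\frac\epsilon4\sum_im_i^2$$
is concave along every lattice line in a direction $e_i-e_j$. A non-pure allocation lies on such a line between two allocations that use fewer MCs. Induction on the number of MCs used gives $\Phi(m)\ge\sum_i\frac{m_i}M\Phi(Me_i)$. Hence $\Gamma(m)\le\epsilon M^2/4$.

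*The harmful pair.* Choose $x_0\in(0,1)$ and $\xi\in\mathbb R^r$ with $\xi^\top H_r(x_0)\xi<0$. Fix a law $\nu$ with mean $x_0$ and support exactly $\{0,1/r,\dots,1\}$.

The Vandermonde matrix of these points is invertible. Hence they carry a signed measure $\sigma$ of mass zero with
$$v_a=\lambda M^{1-r}\xi_a,\qquad a=0,\dots,r-1.$$
Its total variation is $O_g(\lambda)$, uniformly in $M$. For a small $\lambda>0$ depending only on $g$, both $\nu_\pm=\nu\pm\sigma/2$ are therefore probability laws.

A term of (9) with one index at least $r$ has its other index at most $r-2$, so it is $O_g(M^{1-2r})$. Consequently, uniformly in $z$,
$$Q_z(\sigma)=\lambda^2M^{-2r}\big(-\xi^\top H_r(z/M)\xi+o(1)\big).$$
Both $\nu_\pm$ have mean $x_0+O_g(1/M)$. If $Z$ is a sum of $M-2$ independent draws from these laws, then $Z/M\to x_0$ in probability, uniformly in the number of draws of each kind. By (1), the pair is $c_gM^{-2r}$-harmful for all sufficiently large $M$. Lemma 2 covers the finitely many remaining values of $M$, after decreasing $c_g$. ∎
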